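\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,paralist,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\ul{\underline}
\def\bds{\boldsymbol}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\GTSAGA{\textbf{\texttt{GT-SAGA}}}
\def\GTSVRG{\textbf{\texttt{GT-SVRG}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Linear Convergence for Variance-Reduced Decentralized Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two convergence theorems of Xin, Khan, and Kar for the decentralized methods \GTSAGA~and \GTSVRG. The original generality is kept: only the global cost is strongly convex, the smooth components may be nonconvex, the local datasets may differ in size, and the doubly stochastic weights need not be symmetric. When the gradient estimators are centered at the local gradients at the solution, each part of the error obeys a scalar averaging inequality. One elementary lemma bounds all such averages, and a single small-gain estimate then covers both methods, with a weighted sum over time for \GTSAGA~and a weighted maximum for \GTSVRG.

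The argument recovers the original step-sizes and rates, including their numerical constants. It also removes the data imbalance factor from the complexity of \GTSAGA~and a factor logarithmic in the condition number from that of \GTSVRG.
\end{abstract}

\section{Introduction}\label{intro}
Suppose that $n$ nodes, each communicating only with its neighbors, wish to solve
\begin{align*}
\mbox{P1}:\quad
\min_{\mb x\in\R^p}F(\mb x)\coloneqq\frac1n\sum_{i=1}^n f_i(\mb x),
\quad
f_i\coloneqq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j},
\end{align*}
where node $i$ alone has access to $f_{i,1},\dots,f_{i,m_i}$. For this problem, Xin, Khan, and Kar~\cite{XKK} combined gradient tracking~\cite{Xu,NEXT,QuLi,DIGing} with the SAGA~\cite{SAGA} and SVRG~\cite{SVRG} estimators. They proved that the resulting methods, \GTSAGA~and \GTSVRG, converge linearly, at a cost per node that does not depend on the network once the local datasets are large and balanced. Their proof builds a separate matrix recursion for each method and estimates its spectral radius. We show that one scalar inequality is enough for both.

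\emph{Related work:} The matrix technique of~\cite{XKK} descends from~\cite{QuLi,PuNedic}. It was later carried to general directed graphs~\cite{PushSAGA,ABSAGA} and to nonconvex costs~\cite{XKKnc}. A better dependence on the condition number is known under convexity conditions on the local costs~\cite{SPP,LLF}, and a short unified analysis of centralized SAG, SAGA, and IAG appears in~\cite{ZHM}. Remark~\ref{compare} returns to the decentralized proofs.

The tools used below are known. The closest argument in spirit is that of Nedi\'c, Olshevsky, and Shi~\cite{DIGing}, who analyzed deterministic gradient tracking by a small-gain argument in an exponentially weighted maximum norm. Subtracting the local gradient from the tracker is a standard change of variables~\cite{Bin}. The centered version that we use appears in Alghunaim's analysis~\cite{Alg} of stochastic gradient tracking with bounded noise and convex local costs. Writing SAGA and SVRG as one estimator with two memory rules follows~\cite{Hofmann,Reddi}, and the bound on its second moment is the usual one~\cite{SVRG,SAGA}. What we add is an arrangement of these tools in which the two methods differ only in how a sequence is measured.

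\textit{Main contributions:}
\begin{enumerate}[(i)]
\item We derive Theorems~1 and~2 of~\cite{XKK}, and their almost sure corollaries, from two elementary lemmas and one common proposition. No result of~\cite{XKK}, and no other convergence theorem, is invoked.
\item The same argument gives both methods one gradient complexity, which sharpens each of the bounds in~\cite{XKK}. It also allows a step-size independent of the dataset sizes and any inner-loop length.
\end{enumerate}

\textit{Outline of the paper:} Section~\ref{algs} recalls the algorithms, and Section~\ref{main} states the results and relates them to earlier ones. Section~\ref{general} contains the common part of the proof. Sections~\ref{ssaga} and~\ref{ssvrg} finish it for \GTSAGA~and \GTSVRG, and Section~\ref{concl} concludes. Experiments with both methods can be found in~\cite{XKK}.

\textit{Basic notation:} We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\mb 1_n$ for the all-ones vector, and $\otimes$ for the Kronecker product. Local vectors $\mb u_1,\dots,\mb u_n\in\R^p$ are stacked into $\mb u\in\R^{np}$. The orthogonal projection $J\coloneqq\frac1n\mb 1_n\mb 1_n^\top\otimes I_p$ replaces each block of $\mb u$ by the average $\ol{\mb u}$ of the blocks.

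\section{Algorithm Description}\label{algs}
Let $\ul W\in\R^{n\times n}$ be the weight matrix of the network, let $W\coloneqq\ul W\otimes I_p$, and let $\alpha>0$ be the step-size. Node $i$ has an iterate $\mb x_i^k$, a tracker $\mb y_i^k$, and reference points $\mb z_{i,1}^k,\dots,\mb z_{i,m_i}^k$, which we call its \emph{memory}. At iteration $k\ge0$ it draws $s=s_i^k$ uniformly from $\{1,\dots,m_i\}$, independently of all other draws, and forms
\begin{equation}\label{est}
\mb r_i^k=\nabla f_{i,s}(\mb x_i^k)-\nabla f_{i,s}(\mb z_{i,s}^k)
+\frac1{m_i}\sum_{j=1}^{m_i}\nabla f_{i,j}(\mb z_{i,j}^k).
\end{equation}
From an arbitrary fixed $\mb x^0$, with $\mb z_{i,j}^0=\mb x_i^0$ and $\mb y^0=\mb r^0$, the network runs
\begin{equation}\label{gt}
\begin{aligned}
\mb x^{k+1}&=W\mb x^k-\alpha\mb y^k,\\
\mb y^{k+1}&=W\mb y^k+\mb r^{k+1}-\mb r^k.
\end{aligned}
\end{equation}
It remains to say how the memory is updated.

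\subsubsection{\GTSAGA}
Set $\mb z_{i,j}^{k+1}=\mb x_i^k$ if $j=s_i^k$, and $\mb z_{i,j}^{k+1}=\mb z_{i,j}^k$ otherwise. The gradients at these points are stored, so after an initial pass each iteration costs one component gradient per node.

\subsubsection{\GTSVRG}
Fix an integer $T\ge1$ and set $\mb z_{i,j}^k=\mb x_i^{tT}$ for all $j$ and $tT\le k<(t+1)T$. Each such block of $T$ iterations costs node $i$ at most $m_i+2T$ component gradients.

The draw at $k=0$ has no effect: it always gives $\mb r_i^0=\nabla f_i(\mb x_i^0)$ and, in \GTSAGA, $\mb z_{i,j}^1=\mb x_i^0$. These are therefore exactly Algorithms~1 and~2 of~\cite{XKK}.

\section{Main Results}\label{main}
We work in the setting of~\cite{XKK}.

\begin{assump}\label{sc}
$F$ is $\mu$-strongly convex with $\mu>0$. Its minimizer $\mb x^*$ thus satisfies $\nabla F(\mb x^*)=\mb 0$ and
\[
\langle\nabla F(\mb x),\mb x-\mb x^*\rangle\ge\mu\|\mb x-\mb x^*\|^2,\qquad\forall\mb x\in\R^p.
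\]
\end{assump}
\begin{assump}\label{smooth}
Every gradient $\nabla f_{i,j}$ is $L$-Lipschitz.
\end{assump}
\begin{assump}\label{net}
$\ul W$ is doubly stochastic, and
$\sigma\coloneqq\|\ul W-\frac1n\mb 1_n\mb 1_n^\top\|<1$.
\end{assump}

In~\cite{XKK} the last assumption is phrased through primitivity, and $\sigma<1$ is the property used. Nothing is lost by assuming it directly, since $\sigma\le1$ for every doubly stochastic matrix and the step-sizes in~\cite{XKK} vanish at $\sigma=1$.

Put $Q\coloneqq L/\mu\ge1$, $M\coloneqq\max_im_i$, $m\coloneqq\min_im_i$, and
\begin{align*}
\ol\alpha&\coloneqq\frac{(1-\sigma)^2}{40LQ},\\
R&\coloneqq13Q^2\sum_{i=1}^n\|\mb x_i^0-\mb x^*\|^2+\frac1{L^2}\sum_{i=1}^n\|\nabla f_i(\mb x^*)\|^2.
\end{align*}
As in~\cite{XKK}, complexity bounds omit the prefactor of the linear rate from the logarithm. Here that prefactor is $R/\theta$.

\begin{theorem}[Mean-square convergence of \GTSAGA]\label{tsaga}
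Under Assumptions~\ref{sc}--\ref{net}, let $0<\alpha\le\ol\alpha$ and $\theta=\frac12\min\{\mu\alpha,1/M\}$. Then \GTSAGA~satisfies
\begin{equation}\label{rate}
\sum_{i=1}^n\E\|\mb x_i^k-\mb x^*\|^2\le\frac R\theta\,(1-\theta)^k,\qquad\forall k\ge0.
\end{equation}
For $\alpha=\ol\alpha$, mean-square accuracy $\epsilon$ therefore costs each node
\begin{equation}\label{cost}
\mc O\Big(\Big(M+\frac{Q^2}{(1-\sigma)^2}\Big)\log\frac1\epsilon\Big)
\end{equation}
component gradients.
\end{theorem}

\begin{theorem}[Mean-square convergence of \GTSVRG]\label{tsvrg}
Under Assumptions~\ref{sc}--\ref{net}, let $0<\alpha\le\ol\alpha$, $T\ge1$, and $\theta=\frac12\min\{\mu\alpha,1/T\}$. Then \GTSVRG~satisfies~\eqref{rate}. If $T\ge1/(\mu\alpha)$, then for all $t\ge0$,
\begin{equation}\label{outer}
\sum_{i=1}^n\E\|\mb x_i^{tT}-\mb x^*\|^2\le2RT\,e^{-t/2}\le2RT\cdot0.7^t.
\end{equation}
For $\alpha=\ol\alpha$ and $T=\lceil40Q^2/(1-\sigma)^2\rceil$, the cost per node is again~\eqref{cost}.
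\end{theorem}

\begin{cor}[Almost sure convergence]\label{as}
In the setting of Theorem~\ref{tsaga}, $(1-\theta)^{-k}\|\mb x_i^k-\mb x^*\|^2\to0$ almost surely for every $i$. In the setting of~\eqref{outer}, $0.7^{-t}\|\mb x_i^{tT}-\mb x^*\|^2\to0$ almost surely for every $i$.
\end{cor}

\begin{rmk}[\textbf{The theorems of~\cite{XKK} as special cases}]
Theorem~1 of~\cite{XKK} is proved there with rate $1-\mu\alpha/4$ for
\[
\alpha=\min\Big\{\frac1{5\mu M},\ \frac mM\,\frac{(1-\sigma^2)^2}{320LQ}\Big\}.
\]
Since $(1-\sigma^2)^2\le4(1-\sigma)^2$, this step-size is below $\ol\alpha$, and Theorem~\ref{tsaga} gives the rate $1-\mu\alpha/2$. Theorem~2 of~\cite{XKK} is proved there with rate $0.7$ per outer loop for
\[
\alpha=\frac{(1-\sigma^2)^2}{187LQ},\qquad T=\frac{8\log(200Q)}{\mu\alpha}.
\]
Here $\alpha\le\ol\alpha$ and $T\ge1/(\mu\alpha)$, so~\eqref{outer} applies. The complexities stated in~\cite{XKK} follow for these parameters. They are~\eqref{cost} with $Q^2$ multiplied by $M/m$ for \GTSAGA~and by $\log Q$ for \GTSVRG.
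\end{rmk}

\begin{rmk}[\textbf{Unbalanced data}]
Once $M\ge Q^2(1-\sigma)^{-2}$, the bound~\eqref{cost} is $\mc O(M\log\frac1\epsilon)$ for both methods. Network independence thus does not require $M\approx m$, and imbalance no longer separates the two guarantees.
\end{rmk}

\begin{rmk}[\textbf{Comparison with earlier proofs}]\label{compare}
The analysis in~\cite{XKK} has thirteen lemmas, two auxiliary corollaries, and two propositions. Three parts of it have no counterpart here.
\begin{enumerate}[(i)]
\item It bounds $\mb r^{k+1}-\mb r^k$ through $\mb x^{k+1}-\mb x^k$, $\mb y^k$, and the variance at time $k+1$, which must then be brought back to time $k$ for each method. In our coordinates this difference never appears.
\item For \GTSAGA~it constructs a positive test vector for a $4\times4$ matrix. We have no test vector or Lyapunov weights to choose.
\item For \GTSVRG~it unrolls a delayed $3\times3$ system, estimates a determinant and an adjugate, and compares two weighted matrix norms. We use Bernoulli's inequality.
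\end{enumerate}
The later decentralized analyses known to us keep the matrix approach~\cite{PushSAGA,ABSAGA,XKKnc} or assume more. The Lyapunov analysis in~\cite{SPP} takes equal dataset sizes, strongly convex $f_i$, and a cocoercivity-type condition on the components. The one in~\cite{LLF} takes symmetric weights, convex components, strongly convex $f_i$, and a loopless estimator. Both obtain $Q$ in place of $Q^2$, which we do not claim, but neither implies the theorems of~\cite{XKK}.
\end{rmk}

\section{Convergence Analysis:\\ A Common Small-Gain Argument}\label{general}
Assumptions~\ref{sc}--\ref{net} are in force from now on, and $\delta\coloneqq1-\sigma\in(0,1]$. Everything in this section holds for both methods.

\subsection{Preliminaries}
Let $\nabla\mb f(\mb u)$ stack the vectors $\nabla f_i(\mb u_i)$. This map is $L$-Lipschitz, and $\nabla\mb f^*\coloneqq\nabla\mb f(\mb 1_n\otimes\mb x^*)$ satisfies $J\nabla\mb f^*=\mb 0$. Write $\E_k$ for expectation given the draws before iteration $k$. These draws determine $\mb x^k$ and all $\mb z_{i,j}^k$, so~\eqref{est} gives $\E_k\mb r^k=\nabla\mb f(\mb x^k)$. Define
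\begin{gather*}
\mb e^k\coloneqq\mb x^k-\mb 1_n\otimes\mb x^*,\qquad
\mb d^k\coloneqq\mb r^k-\nabla\mb f^*,\\
\mb a^k\coloneqq J\mb e^k,\qquad
\mb b^k\coloneqq(I-J)\mb e^k,\qquad
\mb c^k\coloneqq\mb y^k-\mb d^k.
\end{gather*}
Since $\mb r^{k+1}-\mb r^k=\mb d^{k+1}-\mb d^k$, the tracker update in~\eqref{gt} reads
\begin{equation}\label{c}
\mb c^{k+1}=W\mb c^k+(W-I)\mb d^k,\qquad\mb c^0=\nabla\mb f^*.
\end{equation}
As $JW=WJ=J$, it follows that $J\mb c^k=\mb 0$ for all $k$. Applying $J$ and $I-J$ to $\mb e^{k+1}=W\mb e^k-\alpha(\mb c^k+\mb d^k)$ now gives
\begin{align}
\mb a^{k+1}&=\mb a^k-\alpha J\mb d^k,\label{a}\\
\mb b^{k+1}&=W\mb b^k-\alpha\big(\mb c^k+(I-J)\mb d^k\big).\label{b}
\end{align}
Capital letters denote mean squares: $A_k\coloneqq\E\|\mb a^k\|^2$, and likewise $B_k,C_k,D_k,E_k$. Then $E_k=A_k+B_k$ is the left side of~\eqref{rate}, and $R=13Q^2E_0+C_0/L^2$. The error in the memory is
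\[
Z_k\coloneqq\sum_{i=1}^nZ_{i,k},\qquad
Z_{i,k}\coloneqq\frac1{m_i}\sum_{j=1}^{m_i}\E\|\mb z_{i,j}^k-\mb x^*\|^2.
\]
All these quantities are finite, because each random vector takes finitely many values.

\subsection{Auxiliary Results}
The first lemma bounds each of $A,B,C$ by an average of its previous value and an input, and it bounds the common input $D$.

\begin{lem}\label{step}
For all $k\ge0$,
\begin{align}
A_{k+1}&\le(1-\mu\alpha)A_k+\mu\alpha\Big(Q^2B_k+\frac\alpha\mu D_k\Big),\label{A}\\
B_{k+1}&\le(1-\delta)B_k+\delta\cdot\frac{2\alpha^2}{\delta^2}(C_k+D_k),\label{B}\\
C_{k+1}&\le(1-\delta)C_k+\delta\cdot\frac4{\delta^2}D_k,\label{C}\\
D_k&\le2L^2(E_k+Z_k).\label{D}
\end{align}
\end{lem}
\begin{proof}
Every block of $\mb a^k$ equals $\ol{\mb x}^k-\mb x^*$, and $\mb x^k-J\mb x^k=\mb b^k$. Hence
\begin{align*}
\E_k\langle\mb a^k,\mb d^k\rangle
&=n\langle\ol{\mb x}^k-\mb x^*,\nabla F(\ol{\mb x}^k)\rangle\\
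&\quad+\langle\mb a^k,\nabla\mb f(\mb x^k)-\nabla\mb f(J\mb x^k)\rangle\\
&\ge\mu\|\mb a^k\|^2-L\|\mb a^k\|\|\mb b^k\|\\
&\ge\tfrac\mu2\big(\|\mb a^k\|^2-Q^2\|\mb b^k\|^2\big).
\end{align*}
Squaring~\eqref{a} gives $A_{k+1}\le A_k-2\alpha\E\langle\mb a^k,\mb d^k\rangle+\alpha^2D_k$, and~\eqref{A} follows.

If $J\mb u=\mb 0$, then $\|W\mb u\|=\|(W-J)\mb u\|\le(1-\delta)\|\mb u\|$. By convexity of the square, for any $\mb v$,
\[
\|W\mb u+\mb v\|^2\le(1-\delta)\|\mb u\|^2+\delta\,\|\mb v/\delta\|^2.
\]
Applied to~\eqref{b}, this gives~\eqref{B}. Applied to~\eqref{c}, it gives~\eqref{C}, since $\|W-I\|\le\|W-J\|+\|I-J\|\le2$.

Finally, fix $i$, and put $s=s_i^k$ and $\bds\xi_j=\nabla f_{i,j}(\mb z_{i,j}^k)-\nabla f_{i,j}(\mb x^*)$. By~\eqref{est},
\[
\mb d_i^k=\big(\nabla f_{i,s}(\mb x_i^k)-\nabla f_{i,s}(\mb x^*)\big)-\big(\bds\xi_s-\E_k\bds\xi_s\big).
\]
A variance is at most the second moment, so Assumption~\ref{smooth} yields $\E\|\mb d_i^k\|^2\le2L^2\E\|\mb e_i^k\|^2+2L^2Z_{i,k}$. Summing over $i$ gives~\eqref{D}.
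\end{proof}

Fix $\theta\in(0,\frac12]$ and a finite horizon $K\ge0$. For a nonnegative sequence $u=(u_k)$, let $N(u)$ stand for either of
\begin{align*}
N_{\rm sum}(u)&\coloneqq\sum_{k=0}^K\frac{u_k}{(1-\theta)^k},\\
N_{\max}(u)&\coloneqq\max_{0\le k\le K}\frac{u_k}{(1-\theta)^k}.
\end{align*}
Both are finite, monotone, subadditive, and positively homogeneous. In either one, averaging has gain at most two.

\begin{lem}\label{avg}
Let $2\theta\le\eta\le1$. If nonnegative sequences $u,v$ satisfy $u_{k+1}\le(1-\eta)u_k+\eta v_k$ for all $k\ge0$, then
\[
N(u)\le u_0/\theta+2N(v).
\]
\end{lem}
\begin{proof}
Separate the term $k=0$ and use the recursion in the others:
\[
N(u)\le u_0+\frac{(1-\eta)N(u)+\eta N(v)}{1-\theta}.
\]
Thus $(\eta-\theta)N(u)\le u_0+\eta N(v)$, and $\eta-\theta\ge\eta/2\ge\theta$.
\end{proof}

Convergence now reduces to showing that the memory also has gain at most two.

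\begin{proposition}\label{loop}
Let $0<\alpha\le\ol\alpha$ and $0<2\theta\le\mu\alpha$. If
\begin{equation}\label{mem}
N(Z)\le E_0/\theta+2N(E),
\end{equation}
then $N(E)\le R/\theta$. In particular, \eqref{rate} holds at $k=K$.
\end{proposition}
\begin{proof}
Since $2\theta\le\mu\alpha\le\delta\le1$, Lemma~\ref{avg} applies to~\eqref{A}--\eqref{C}:
\begin{align*}
N(A)&\le A_0/\theta+2Q^2N(B)+(2\alpha/\mu)N(D),\\
N(B)&\le B_0/\theta+(4\alpha^2/\delta^2)\big(N(C)+N(D)\big),\\
N(C)&\le C_0/\theta+(8/\delta^2)N(D).
\end{align*}
Substitute these in turn into $N(E)\le N(A)+N(B)$, using $2Q^2+1\le3Q^2$ and $8/\delta^2+1\le9/\delta^2$:
\begin{align*}
N(E)&\le\frac1\theta\Big(3Q^2E_0+\frac{12Q^2\alpha^2}{\delta^2}C_0\Big)\\
&\quad+\Big(\frac{108Q^2\alpha^2}{\delta^4}+\frac{2\alpha}\mu\Big)N(D).
\end{align*}
Because $\alpha\le\delta^2/(40LQ)$, we have $12Q^2\alpha^2/\delta^2\le1/(4L^2)$, and the coefficient of $N(D)$ is at most $(\frac{108}{1600}+\frac1{20})/L^2\le1/(8L^2)$. By~\eqref{D} and~\eqref{mem}, $N(D)\le2L^2\big(E_0/\theta+3N(E)\big)$. Therefore
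\begin{align*}
N(E)&\le\frac1\theta\Big(3Q^2E_0+\frac{C_0}{4L^2}+\frac{E_0}4\Big)+\frac34N(E)\\
&\le\frac R{4\theta}+\frac34N(E),
\end{align*}
that is, $N(E)\le R/\theta$. The last claim follows from $E_K\le(1-\theta)^KN(E)$.
\end{proof}

\section{Convergence Analysis of \GTSAGA}\label{ssaga}
Each node refreshes its memory at its own rate. We use the sum, which lets us treat the nodes separately and then add.

\begin{proof}[Proof of Theorem~\ref{tsaga}]
Take $N=N_{\rm sum}$. Given the past, $\mb z_{i,j}^k$ is replaced by $\mb x_i^k$ with probability $1/m_i$, so
\[
Z_{i,k+1}=\Big(1-\frac1{m_i}\Big)Z_{i,k}+\frac1{m_i}\E\|\mb e_i^k\|^2,
\]
with $Z_{i,0}=\|\mb e_i^0\|^2$. Apply Lemma~\ref{avg} with $\eta=1/m_i\ge2\theta$ and sum over $i$. As $N_{\rm sum}$ is additive, the result is~\eqref{mem}. Since $K$ is arbitrary, Proposition~\ref{loop} gives~\eqref{rate}. For $\alpha=\ol\alpha$ we have $1/\theta=\max\{2M,80Q^2/\delta^2\}$, which gives~\eqref{cost}.
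\end{proof}

\section{Convergence Analysis of \GTSVRG}\label{ssvrg}
Here the memory is a single past iterate, fewer than $T$ steps old. We use the maximum, which such a delay at most doubles.

\begin{proof}[Proof of Theorem~\ref{tsvrg}]
Take $N=N_{\max}$. Bernoulli's inequality gives $(1-\theta)^T\ge1-T\theta\ge\frac12$. For $k\le K$ and $t=\lfloor k/T\rfloor$ we have $Z_k=E_{tT}$, so
\[
\frac{Z_k}{(1-\theta)^k}\le\frac{2E_{tT}}{(1-\theta)^{tT}}\le2N(E).
\]
Thus~\eqref{mem} holds for every $K$, and Proposition~\ref{loop} gives~\eqref{rate}. If $T\ge1/(\mu\alpha)$, then $\theta=1/(2T)$ and $(1-\theta)^T\le e^{-1/2}<0.7$, which proves~\eqref{outer}. Accuracy $\epsilon$ then takes $\mc O(\log\frac1\epsilon)$ outer loops of at most $M+2T$ component gradients per node. For the stated $T$ this is~\eqref{cost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{as}]
For \GTSAGA, let $K\to\infty$ in $N_{\rm sum}(E)\le R/\theta$ to see that $\sum_k(1-\theta)^{-k}\|\mb e^k\|^2$ has finite expectation. For \GTSVRG, so does $\sum_t0.7^{-t}\|\mb e^{tT}\|^2$, by the first bound in~\eqref{outer}. Each series is therefore finite almost surely, and its terms tend to zero.
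\end{proof}

\section{Conclusions}\label{concl}
The linear convergence of \GTSAGA~and \GTSVRG~comes from one feedback loop. For $\alpha\le\ol\alpha$, gradient tracking passes the second moment of the centered estimator to the squared error of the iterates with gain at most $1/(8L^2)$. Either estimator passes it back with gain at most $6L^2$. The product is below one, which yields the theorems of~\cite{XKK} in their full generality and without the factors $M/m$ and $\log Q$.

\end{document}
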